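# Limits of Cross-Group Link Recommendations in Professional Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Dwork, Hays, Hu, Immorlica and Perdomo show that recommending links between privileged and unprivileged individuals raises welfare over all equilibria of a professional network formation game. Their result needs a sufficiently large privilege gap and a connection cost in an unspecified interval. We study how far it extends, for utilitarian welfare and two large groups of equal size. Let $r$ be the factor by which the unprivileged are more likely to receive no exogenous opportunity.

Suppose first, as in their proofs, that nobody would pay for a link to an unprivileged individual. If the privileged expect at most one extra opportunity and $r\ge(3+\sqrt5)/2$, then the worst equilibrium under cross-group recommendations is asymptotically at least as good as the worst under in-group recommendations or none. This constant is optimal. For every smaller $r>1$, there is an instance with one recommendation per person in which every cross-group equilibrium is worse than every in-group equilibrium. For arbitrary opportunity distributions, $r\ge8$ suffices.

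No privilege gap supports either of two natural strengthenings. If three opportunities can arrive at once, cross-group recommendations can destroy an equilibrium that is better than every one they induce. If the unprivileged also form costly links, then two or more cross-group recommendations per person can make every equilibrium slightly worse than every equilibrium without recommendations. We also prove that equilibria exist for all parameters in large groups of even size.

## 1 Introduction

Professional contacts pass along job opportunities, and platforms influence who becomes whose contact. A platform that connects privileged users to unprivileged ones moves opportunities toward people who are more likely to need them. This suggests that integration is efficient as well as fair.

Dwork et al. (2025) prove a version of this claim. In their model, individuals pay to form links and pass their extra opportunities to random neighbors. The platform recommends $k$ free links to each person. There is a privileged green group and an unprivileged blue group, whose members receive no exogenous opportunity with probabilities $g_0$ and $b_0$, respectively. If $g_0$ is small enough and $b_0$ is large enough, then there is an interval of connection costs on which every equilibrium under cross-group recommendations beats every equilibrium under in-group recommendations or none.

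Their proofs use costs at which the blues are *priced out*, meaning that nobody would pay for a link to them. They regard this assumption as a matter of convenience.

We ask how large the gap has to be, and whether the restrictions on the cost can be removed. The answers depend on how the greens respond. A green who is recommended blue contacts is more exposed to the risk of having no opportunity, and so buys more green contacts. These links create no opportunities. They also dilute the links that other greens hold, which prompts further purchases. The resulting waste can exceed what the blues gain.

**Our contributions.** Our welfare results concern utilitarian welfare in two large groups of equal, even size. Write $r=b_0/g_0$, and let $\varphi^2=(3+\sqrt5)/2\approx2.618$ be the square of the golden ratio.

1. *A sharp threshold* (Proposition 4.1). Suppose that the blues are priced out and that a green expects at most one extra opportunity. If $r\ge\varphi^2$, cross-group recommendations have the best worst-equilibrium welfare of the three policies, up to a vanishing error. This holds for every $k$ and every such cost. For any $g_0<b_0$ with $r<\varphi^2$, there is an instance with $k=1$ in which they lose to in-group recommendations over all equilibria. Without the bound on extra opportunities, $r\ge8$ suffices.

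2. *Large losses* (Proposition 4.2). When the blues are priced out and $r$ is close to $1$, the loss relative to in-group recommendations can approach a quarter of total welfare for $k=1$. It can exceed 22% for every large $k$. In these examples, the ratio of the groups' exogenous utilities is arbitrarily large.

3. *The cost interval is needed at every gap* (Proposition 4.3). Even with the blues priced out, the comparison of worst equilibria cannot be upgraded to a comparison over all equilibria. This fails for every $k$ and all sufficiently small $g_0$, with at most three opportunities per person.

4. *Pricing out is needed at every gap* (Proposition 4.4). Fix any $k\ge2$ and any $0<2g_0\le b_0<1$. There is an instance in which every cross-group equilibrium is worse than every equilibrium under either alternative. This instance has large support, and its welfare loss is small.

We also show that equilibria exist for all parameters when the groups are large and of even size (Proposition 3.3). This answers a question of Dwork et al. (2025), under the parity assumption that they also make. Our examples do not contradict their Propositions 5.1 and 5.2, which assert only that some interval of costs works.

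**Related work.** The model comes from Dwork et al. (2025), whose arXiv numbering we follow. They extend Dwork et al. (2024), who allow at most two opportunities per person. That paper shows that individuals form too many links, and that lowering connection costs can hurt. We reuse two ideas from these papers. One is that dissatisfied individuals of the same kind must form a clique. The other is to construct equilibria from regular graphs.

Calvó-Armengol (2004) studies strategic job contact networks and shows that information flow is not monotone in network size. Galeotti and Merlino (2014) study investment in contacts as protection against unemployment. Dilution and self-insurance are therefore known forces. Our contribution is to determine when they outweigh the benefit of integration. Bolte et al. (2020) study the efficiency of affirmative action in a referral market without strategic link formation.

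**Organization of the paper.** Section 2 gives the model and Section 3 describes its equilibria. Section 4 states the welfare results, and Section 5 lists open questions. Proofs are in the appendix.

## 2 Model

There are $n=2N$ individuals, divided into groups $G$ and $B$ of even size $N$. They receive independent numbers of exogenous opportunities, with finitely supported distributions $g=(g_\ell)$ and $b=(b_\ell)$. We assume that $g$ stochastically dominates $b$, that $g_0>0$, and that each group receives two or more opportunities with positive probability. We write $p_i\in\{g_0,b_0\}$ for the probability that $i$ receives none.

An individual keeps one opportunity and passes the extra ones to distinct, uniformly random neighbors. Let $Z_T$ be the number of extra opportunities of a member of group $T$, and let $\mu_T=\mathbb E Z_T$. At degree $d\ge1$, this member passes an opportunity to a given neighbor with probability
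$$f_T(d)=\mathbb E\min\{1,Z_T/d\}\in(0,1).$$
Set $f_T(0)=f_T(1)$, and write $f_i$ for the function of $i$'s group. If $i$ has degree $d_i$, we call $x_i=f_i(d_i)$ the *value* of $i$.

The platform recommends a $k$-regular graph $Q$ in which everyone has $c$ neighbors in the other group. Links in $Q$ are free. Other links are *organic* and cost each endpoint $\gamma>0$. In a network $E$, individual $i$ has utility
$$u_i(E)=1-P_i-\gamma\cdot\#\{\text{organic links of }i\},\qquad P_i=p_i\prod_{j\in N_i(E)}(1-x_j),$$
where $N_i(E)$ is the set of neighbors of $i$. Welfare is $W(E)=N^{-1}\sum_i u_i(E)$. The *exogenous utility ratio* is $(1-g_0)/(1-b_0)$.

An *equilibrium* is a defection-free pairwise Nash network, which means that two conditions hold:

- Nobody strictly gains by dropping a link.
- There is no nonadjacent pair in which each member strictly gains by adding the link between them and dropping some of their own links, possibly none. As in Dwork et al. (2025), each member evaluates this move with the other's existing links in place.

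Every equilibrium contains $Q$ and has degrees at most $\Delta=k+1/\gamma$ (their Facts 3.2 and 3.3).

We write $\mathcal E_{\rm cross}$, $\mathcal E_{\rm in}$ and $\mathcal E_{\rm none}$ for the sets of equilibria with $c=k$, with $c=0$, and with no recommendations. Our results hold for every $Q$ with the stated degrees. The blues are *priced out* if
$$\gamma>b_0f_B(1)=b_0(1-b_0-b_1).$$
In that case a link to a blue is worth less than $\gamma$ to anyone, so no blue has an organic link in equilibrium. Unless stated otherwise, implied constants depend on $g,b,\gamma,k$ but not on $n$, $Q$ or the equilibrium.

## 3 Equilibrium properties

Individual $i$ is willing to keep an organic link to $j$ exactly when
$$\gamma\le p_i\,x_j\prod_{l\in N_i(E)\setminus\{j\}}(1-x_l).\tag{1}$$
Call $i$ *content* if $P_if_i(d_i+1)\le\gamma$ and every organic neighbor of $i$ has value at least $f_i(d_i+1)$. A content individual has no use for a new link to someone of the same group and degree.

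**Lemma 3.1.**

(a) *If $Q\subseteq E$, everyone is content, and (1) holds at both ends of every organic link, then $E$ is an equilibrium.*

(b) *In every equilibrium there are sets $S'\subseteq S$ with $|S'|\ge n-O(1)$ and the following properties. Every member of $S$ is content. Every neighbor of a member of $S'$ is in $S$. Every combination of group and degree that occurs in $S$ also occurs in $S'$.*

The last property lets us choose an individual of extreme degree in $S$ whose neighbors all lie in $S$. This gives bounds that apply to irregular equilibria as well as regular ones.

**Lemma 3.2.** *Take an equilibrium, with $n$ large, in which no organic link joins a green in $S$ to a blue in $S$. Let $d^-$ and $d^+$ be the least and greatest degrees of greens in $S$. Let $y<1$ bound the values of blues in $S$ from above, and write $f=f_G$. Then*
$$\gamma\ge g_0\,f(d^-+1)\,(1-f(d^-))^{d^--c}\,(1-y)^c.\tag{2}$$
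*If $d^+>k$, then for some $v\in[f(d^+),f(d^+-1)]$,*
$$\gamma\le g_0\,v\,(1-v)^{d^+-k-1}\,(1-f(d^+))^{k-c}.\tag{3}$$

Dwork et al. (2025, Fact 3.4) prove that equilibria exist when the blues are priced out. That condition can be removed.

**Proposition 3.3.** *For all $g,b,\gamma,k,c$ and all large $n$, an equilibrium exists. The same holds for large groups of unequal even sizes, where each member of group $T$ receives $c_T$ cross-group recommendations.*

## 4 Social welfare analysis

### 4.1 The golden ratio determines the required gap.

A platform that cannot choose among equilibria can count only on the welfare of the worst one. Our first result compares policies by this measure.

**Proposition 4.1.** *Fix $0<g_0<b_0<1$ and let $r=b_0/g_0$.*

(a) *Suppose that the blues are priced out. Suppose also that either $r\ge\varphi^2$ and $\mu_G\le1$, or $r\ge8$. For every $k\ge1$ there is $\eta\ge0$ such that, for all large $n$,*
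$$\min_{\mathcal E_{\rm cross}}W\ \ge\ \max\Big\{\min_{\mathcal E_{\rm in}}W,\ \min_{\mathcal E_{\rm none}}W\Big\}+\eta-O(1/n).$$
*If $f_B(k)<f_G(k)$, then we can take $\eta>0$.*

(b) *Suppose that $r<\varphi^2$, and let $k=1$. There are distributions on $\{0,1,2\}$ with the given $g_0$ and $b_0$, a cost that prices out the blues, and $\eta>0$ such that, for all large $n$,*
$$\max_{\mathcal E_{\rm cross}}W\le\min_{\mathcal E_{\rm in}}W-\eta.$$

Every distribution on $\{0,1,2\}$ has $\mu_G\le1$. So the threshold is exact for a class that includes the distributions of Dwork et al. (2024) and those in all the figures of Dwork et al. (2025).

To see where it comes from, take $k=1$, and let greens and blues have small values $x$ and $y$. A cross-group link transfers a net $x-y$ opportunities to the blue, for a gain of about $(b_0-g_0)(x-y)$. A green with an organic link can have value as low as $\gamma/g_0$. A priced-out blue can have value almost as high as $\gamma/b_0$. The gain is then $\gamma(r+1/r-2)$. Meanwhile, the green may respond by buying one more link, which wastes $\gamma$. The two effects balance when $r+1/r=3$, that is, when $r=\varphi^2$.

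The main work in part (a) is to bound this response for every $k$ and in every equilibrium.

### 4.2 Integration can be costly even when exogenous utilities are very unequal.

Dwork et al. (2025) measure inequality by the ratio of the groups' utilities. A large exogenous utility ratio cannot replace the condition on $r$.

**Proposition 4.2.** *In each of the following cases, there is an instance with the blues priced out in which $\max_{\mathcal E_{\rm cross}}W\le\theta\min_{\mathcal E_{\rm in}}W$ for all large $n$.*

(a) *$k=1$, any $\theta>3/4$, and an arbitrarily large exogenous utility ratio.*

(b) *Any sufficiently large $k$, $\theta=0.78$, and exogenous utility ratio $2k/3$.*

In part (b), almost every green responds by buying about $0.54k$ organic links. The loss is therefore not an effect of rounding small degrees.

### 4.3 Recommendations can destroy a good equilibrium at any gap.

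**Proposition 4.3.** *For every $k\ge1$, every sufficiently small $\varepsilon>0$ and every $b_0\in(\varepsilon,1)$, there is an instance with $g_0=\varepsilon$, at most three opportunities per person, and the blues priced out, such that the following holds for all large $n$.*

- *Some $E_0\in\mathcal E_{\rm none}$ gives every green degree $2$.*
- *In every $E\in\mathcal E_{\rm cross}$, all but $O(1)$ greens have degree at least $1/(54\varepsilon^2)$, and $W(E)\le W(E_0)-\varepsilon/100$.*

In $E_0$, a green almost always has two extra opportunities and has exactly two neighbors, so links provide nearly perfect insurance. Giving one of these places to a blue makes a third link worthwhile. Links then become unreliable, and greens keep buying them until their degrees are very large. At that point a green contact is worth little to a blue.

### 4.4 If the blues network, no gap is large enough.

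**Proposition 4.4.** *Fix $k\ge2$ and $0<2g_0\le b_0<1$. There are distributions with these values of $g_0$ and $b_0$, a cost $\gamma$, and $\eta>0$ such that the following holds for all large $n$. For every $c\in\{2,\dots,k\}$ and every equilibrium $E$ in which $c$ of each person's $k$ recommendations are cross-group,*
$$W(E)\le\min_{\mathcal E_{\rm in}\cup\mathcal E_{\rm none}}W-\eta.$$

Here free links lower welfare under every equilibrium selection, even if $g_0$ is close to $0$ and $b_0$ is close to $1$.

In the construction, everyone receives $m=2/q^2$ extra opportunities with a small probability $q$. Raising all degrees above $m$ dilutes each link, which discourages linking. It also raises the risk of receiving nothing, which encourages linking. Our choice of $m$ makes these effects cancel to first order. Recommendations increase a green's incentive to link by a factor $1+\Theta(q)$, and because of the cancellation, green degrees rise by a factor $1+\Theta(\sqrt q)$. This costs $\Theta(\gamma q^{-3/2})$ per green. All other effects together are $O(\gamma/q)$.

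## 5 Discussion and future work

The efficiency of integration depends on how the privileged respond to it. When the blues are priced out, a constant ratio $b_0/g_0$ keeps that response small enough to protect worst-equilibrium welfare. Without that assumption, no ratio works for all distributions and costs.

**The threshold for general distributions.** Without the condition $\mu_G\le1$, the best constant in Proposition 4.1(a) lies between $\varphi^2$ and $8$. We have not determined it, nor the best constant for each fixed $k\ge2$.

**Other populations and policies.** Proposition 4.1(a) treats equal groups and fully cross-group recommendations. Unequal groups and intermediate values of $c$ may have different thresholds.

**The size of the reversal.** The loss in Proposition 4.4 is exponentially small in $1/q$. We do not know the largest possible loss for a given $r$ and a given bound on the support.

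## A Preliminaries

We use the following elementary facts, where $f$ is $f_G$ or $f_B$.

**(F1)** The function $f(d)$ is nonincreasing. The function $d\,f(d)=\mathbb E\min\{d,Z\}$ is nondecreasing and at most $\mathbb EZ$. By stochastic dominance, $f_B\le f_G$.

**(F2)** If $d\ge1$ and $f(t+1)\le f(d)$, then $f(t)\le f(d-1)$. This is clear if $t\ge d-1$. Otherwise $t+1<d$ and $f(t+1)=f(d)$. Then $Z$ has no mass on $\{1,\dots,d-1\}$, so $f$ is constant on $\{0,\dots,d\}$.

**(F3)** The function $z(1-z)^{t-1}$ increases on $[0,1/t]$ and decreases on $[1/t,1]$.

**(F4)** If all of $i$'s organic links satisfy (1), then $i$ cannot gain by dropping any set of links. Indeed, the right side of (1) only increases as other links are dropped.

## B Deferred proofs

### B.1 Deferred proofs for Section 3

**Proof of Lemma 3.1.** (a) Nobody gains by dropping a link. Take nonadjacent $i,j$, labeled so that $f_j(d_j+1)\le f_i(d_i+1)$. We show that $i$ cannot gain by linking to $j$. Dropping recommended links never helps, so suppose that $i$ drops only organic ones.

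If $i$ drops none, the gain is $P_if_j(d_j+1)-\gamma\le0$. If $i$ drops a link to $l$, then $x_l\ge f_j(d_j+1)$, so keeping $l$ in place of $j$ is at least as good. The remaining move only drops links, and (F4) applies.

(b) Suppose that two individuals of the same group and degree are both not content. If they were nonadjacent, each would strictly gain by adding a link to the other, or by exchanging an organic link for it. So such individuals form a clique, which has size at most $\Delta+1$. Hence the set $S_0$ of content individuals omits $O(1)$ people.

Let $S_{t+1}$ consist of the members of $S_t$ whose neighbors all lie in $S_t$. Each step multiplies the size of the complement by at most $\Delta+1$. There are at most $2(\Delta+1)$ combinations of group and degree. So for some $t\le2(\Delta+1)$, the same combinations occur in $S_t$ and $S_{t+1}$. Take $S=S_t$ and $S'=S_{t+1}$. ∎

**Proof of Lemma 3.2.** Take a green in $S'$ of degree $d^-$. It has $d^--c$ green neighbors of value at most $f(d^-)$, and $c$ blue neighbors of value at most $y$. It is content, which gives (2).

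Now take a green in $S'$ of degree $d^+>k$. Let $j$ be its organic neighbor of least value, and set $v=x_j\ge f(d^+)$. Since $j$ is content, $f(d_j+1)\le f(d^+)$. Thus $v\le f(d^+-1)$ by (F2). The other organic neighbors have value at least $v$, and the recommended green neighbors have value at least $f(d^+)$. So (1) gives (3). ∎

**Proof of Proposition 3.3.** Let $T'$ denote the group other than $T$, and let $p_G=g_0$ and $p_B=b_0$. Call a pair of integers $d_G,d_B\ge k$ *admissible* if, for each $T$, either $d_T=k$ or
$$\gamma\le p_T\,f_T(d_T)\,(1-f_T(d_T))^{d_T-c_T-1}\,(1-f_{T'}(d_{T'}))^{c_T}.\tag{4}$$
The pair $(k,k)$ is admissible, and (4) implies $d_T\le\mu_T/\gamma$. We can therefore choose an admissible pair that maximizes $d_G+d_B$.

Starting from $Q$, add $d_T-k$ perfect matchings of new links inside each group $T$. To see that this is possible, recall Dirac's theorem: a graph on $M\ge3$ vertices with minimum degree at least $M/2$ has a Hamilton cycle. All our degrees are bounded. So at each step the unused pairs in $T$ contain a Hamilton cycle, and hence a perfect matching, since $|T|$ is even.

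In the resulting network, (4) is exactly (1). Organic neighbors have equal values, so a member of $T$ can fail to be content only if
$$\gamma<p_T\,f_T(d_T+1)\,(1-f_T(d_T))^{d_T-c_T}\,(1-f_{T'}(d_{T'}))^{c_T}.$$
In that case (4) holds for $T$ with $d_T+1$ in place of $d_T$. Increasing $d_T$ also weakly increases the right side of (4) for $T'$. This contradicts maximality. So everyone is content, and Lemma 3.1(a) applies. ∎

### B.2 Deferred proofs for Section 4

**Proof of Proposition 4.1(a).** Write
$$f=f_G,\qquad a=\gamma/g_0,\qquad y=f_B(k),\qquad w=1-y,$$
$$h(t)=f(t)(1-f(t))^{t-1},\qquad \pi(t)=(1-f(t))^t.$$
Since the blues are priced out, $y<a/r$.

*Step 1: two benchmark equilibria.* Let $D_0$ be the largest $t\ge1$ with $h(t)\ge a$, or $0$ if there is none. Let $D=\max\{D_0,k\}$. The proof of Proposition 3.3 gives an equilibrium without recommendations in which greens have degree $D_0$. It also gives an in-group equilibrium in which they have degree $D$. Their welfares are $2-g_0L_{\rm none}$ and $2-g_0L_{\rm in}$, where
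$$L_{\rm none}=r+\pi(D_0)+aD_0,\qquad L_{\rm in}=rw^k+\pi(D)+a(D-k).$$
Both quantities are at least $rw^k$. If $D=D_0$, then $L_{\rm none}\ge L_{\rm in}$.

*Step 2: a bound for every cross-group equilibrium.* Fix $E\in\mathcal E_{\rm cross}$, and set
$$d=\max\{d^+,D\},\qquad x=f(d),\qquad s=1-x.$$
Every green in $S$ has value at least $x$. We claim that for every integer $t\in[k,d]$,
$$W(E)\ge2-g_0L(t)-O(1/n),\qquad\text{where } L(t)=rs^k+w^ks^{t-k}+a(t-k).\tag{5}$$

A blue in $S'$ has $1-u_i\le b_0s^k$. For a green in $S'$, we show that
$$1-u_i\le g_0w^ks^{t-k}+\gamma(t-k).$$
If $t\le d_i$, this follows from (F4) by dropping $d_i-t$ organic links. If $t>d_i$, then $P_ix\le P_if(d_i+1)\le\gamma$, so
$$P_i\le P_is^{t-d_i}+(t-d_i)P_ix\le g_0w^ks^{t-k}+\gamma(t-d_i).$$
Adding $\gamma(d_i-k)$ gives the bound. The $O(1)$ individuals outside $S'$ have bounded utilities, so (5) follows.

There are finitely many possible values of $d$. It therefore suffices to show that $\min_tL(t)\le\min\{L_{\rm in},L_{\rm none}\}$, with strict inequality if $y<f(k)$.

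*Step 3: the case $d\le D+k$.* By (F1), $Df(D)\le dx$. Hence
$$s^D-\pi(D)\le D(f(D)-x)s^{D-1}\le(d-D)xs^{D-1}.$$

If $d=k$, then $y\le x$ by (F1). If $d>k$, then $a\le x$. This follows from $h(D)\ge a$ when $d=D$. When $d>D$, it follows from (1) applied to an organic neighbor of a green of degree $d$. So $y<x/r$ whenever $d>k$.

In all cases $w^k-s^k\ge k(x-y)s^{k-1}\ge k(x-y)s^{D-1}$. Therefore
$$\begin{aligned}L_{\rm in}-L(D)&=(r-s^{D-k})(w^k-s^k)-(s^D-\pi(D))\\&\ge s^{D-1}\big[(r-1)k(x-y)-(d-D)x\big].\end{aligned}$$
If $d=k$, this is nonnegative, and it is positive when $y<f(k)$. If $d>k$, it is positive because $d-D\le k$ and
$$(r-1)(x-y)>(r+1/r-2)x\ge x.$$

This also handles $L_{\rm none}$, unless $D_0<k$. In that case $D=k$ and $d\le2k$, so
$$1-\pi(D_0)\le\min\{1,D_0f(D_0)\}\le\min\{1,2kx\}.$$
By concavity, $1-s^k\ge1-e^{-kx}\ge(1-e^{-1/2})\min\{1,2kx\}$. Since $\varphi^2(1-e^{-1/2})>1.03$,
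$$L_{\rm none}-L(k)\ge r(1-s^k)-(1-\pi(D_0))>0.$$

*Step 4: the case $d>D+k$ requires $\mu_G>1$.* Now $d=d^+$. Put $\ell=d-k>D$ and $\nu=dx$. By (3), $a\le v(1-v)^{\ell-1}$ for some $v\in[x,f(d-1)]$. For $D<t\le\ell$, we have $f(t)\ge v$ and
$$f(t)(1-f(t))^{t-1}=h(t)<a\le v(1-v)^{t-1}.$$
By (F3),
$$f(t)>1/t\qquad\text{for all integers } t \text{ with } D<t\le\ell.\tag{6}$$
In particular, $\mu_G\ge\nu\ge\ell f(\ell)>1$. This completes the proof when $\mu_G\le1$.

*Step 5: the case $d>D+k$ when $r\ge8$.* Since $x>1/d$,
$$a\le f(d-1)s^{\ell-1}\le\frac d{d-1}\,xs^{\ell-1}\le xs^{\ell-2}.\tag{7}$$
Let $\delta=1-s^k\ge x$. As $\ell\ge k+1$, we have $r(1-w^k)\le rky<ka\le kxs^{k-1}\le\delta$. Thus
$$r(w^k-s^k)>(r-1)\delta\ge7\delta.\tag{8}$$

If $\delta\ge1/7$, then $L(k)\le rs^k+1<rw^k$, and we are done. So assume $\delta<1/7$. Then $s\ge s^k>6/7$ and $d>1/x>7$. Also,
$$s^{\ell-2}=s^d/s^{k+2}\le(7/6)^3e^{-\nu}\le1.6e^{-\nu}.\tag{9}$$

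Suppose next that $\nu x\ge1/5$. The function $\nu(1+\nu)e^{-\nu}$ is largest at $\nu=\varphi$, where it is less than $0.85$. By (7) and (9),
$$s^\ell+a\ell\le1.6(1+\nu)e^{-\nu}\le8\nu(1+\nu)e^{-\nu}x<7\delta.$$
So $L(d)<rw^k$ by (8), and again we are done.

Finally, suppose that $\nu x<1/5$, so that $\nu x/s<1/4$. The function $(1-z)^{1/z-1}$ is increasing on $(0,1)$, since its logarithm is $-1+\sum_{j\ge1}z^j/(j(j+1))$. For $t\in[d/2,d]$ and $\lambda=d/t$, this gives $(1-\lambda x)^{t-\nu}\ge s^{d-\nu}$. By Bernoulli's inequality,
$$(1-\lambda x)^t\ge s^d\Big(1-\frac{(\lambda-1)x}s\Big)^{\nu}\ge s^d\Big(1-\frac{\lambda-1}4\Big).\tag{10}$$

Take $t=\max\{D+1,\lceil d/2\rceil\}$. Since $d\ge2k+1$, we have $D<t\le\ell$. By (6) and (F1), $1/t<f(t)\le\lambda x$. Using (F3), (10) and $1\le\lambda\le2$,
$$h(t)\ge\lambda x(1-\lambda x)^{t-1}\ge xs^{d-1}\lambda\Big(1-\frac{\lambda-1}4\Big)\ge xs^{d-1}\Big(1+\frac{\lambda-1}2\Big).$$
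On the other hand, $h(t)<a\le xs^{d-k-2}$. Hence
$$1+\frac{\lambda-1}2<s^{-k-1}\le(1-\delta)^{-2}\le1+2.6\delta,$$
so $\lambda-1<5.2\delta<3/4$.

Since $d\ge8$, we have $d/\lceil d/2\rceil\ge16/9>7/4$. It follows that $t=D+1>\lceil d/2\rceil$. Thus $D\ge d/2>k$, so $D=D_0$, and we need only compare with $L_{\rm in}$. Moreover, since $1<dx\le d\delta$,
$$d-D=1+(\lambda-1)t\le6.2\,\delta d.$$

We now have three estimates. The second uses (10) at $t=D$, and the third uses (7) and (9):
$$s^\ell-s^d\le\delta,\qquad s^d-\pi(D)\le e^{-1}\,\frac{d-D}{4D}\le1.2\delta,\qquad a(d-D)\le9.92\,\nu e^{-\nu}\delta\le3.7\delta.$$
Together with (8), they give
$$L_{\rm in}-L(d)\ge r(w^k-s^k)-\big(s^\ell-\pi(D)\big)-a(d-D)>7\delta-5.9\delta>0.\qquad∎$$

**Proof of Propositions 4.1(b) and 4.2(a).** Let $k=1$. Take distributions on $\{0,1,2\}$ with $g_2=2x$ and $b_2=\beta$, where $0<\beta<x<1/3$. Suppose that
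$$b_0\beta<\gamma\qquad\text{and}\qquad g_0x(1-x)<\gamma<g_0x(1-\beta).\tag{11}$$
The blues are priced out. A link to a green of degree at least $3$ is worth at most $2g_0x/3<\gamma$ to another green. So in equilibrium every green has degree $1$ or $2$, and value $2x$ or $x$ respectively.

Under in-group recommendations, an organic link is worth at most $g_0x(1-x)<\gamma$. The only equilibrium is therefore $Q$, with welfare
$$W_{\rm in}=2-g_0(1-2x)-b_0(1-\beta).$$

Under cross-group recommendations, two greens of degree $1$ would each gain $g_0x(1-\beta)-\gamma>0$ by linking. Since $N$ is even, the organic links of any equilibrium form a perfect matching of $G$. Every equilibrium thus has welfare
$$W_{\rm cross}=2-g_0(1-\beta)(1-x)-\gamma-b_0(1-x).$$
Subtracting,
$$W_{\rm in}-W_{\rm cross}=\gamma+g_0\beta x-(b_0-g_0)(x-\beta).$$

For Proposition 4.1(b), take $\beta=x/r-x^2$ and $\gamma=g_0x(1-x/r)$. As $r>1$, condition (11) holds for small $x$. The difference is $g_0x(3-r-1/r)+O(x^2)$. This is positive for small $x$ when $1<r<\varphi^2$.

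For Proposition 4.2(a), take $g_0=1-2x$, $\beta=x^2$, $b_0=1-x^2$ and $\gamma=g_0x(1-x/2)$. Again (11) holds for small $x$. As $x\to0$, we have $W_{\rm in}=4x+O(x^2)$ and $W_{\rm cross}=3x+O(x^2)$. The exogenous utility ratio is $2/x$. ∎

**Proof of Proposition 4.2(b).** Let $\mu=2/3$, and set
$$g_{k+1}=1-g_0=\mu/k,\qquad b_2=1-b_0=k^{-2},\qquad\gamma=g_0\mu e^{-\mu}/k.$$
The blues are priced out for large $k$, and $f_G(d)=\mu/d$ for $d\ge k$. Below, $o(1)$ refers to $k\to\infty$, with $n$ sufficiently large in terms of $k$.

For $c\in\{0,k\}$, let $H(\zeta)=\zeta e^{\mu\zeta c/k}$. Inequality (2) gives $H(k/d^-)\le1+o(1)$. If $d^+>k$, inequality (3) gives $H(k/d^+)\ge1-o(1)$, and this bound is trivial if $d^+=k$. Since $H$ is increasing, every green in $S$ has $k/d_i=\zeta^*+o(1)$, where $H(\zeta^*)=1$.

For $c=0$, we have $\zeta^*=1$. A green in $S'$ pays $o(1)$ and has $P_i=e^{-\mu}+o(1)$. A blue has utility $o(1)$. So every in-group equilibrium has welfare $1-e^{-\mu}+o(1)$, and $1-e^{-\mu}>0.486$.

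For $c=k$, put $F=\mu\zeta^*$. Then $Fe^F=\mu$, so $F=0.4325\ldots$ and $1/\zeta^*=e^F$. Up to $o(1)$, a green in $S'$ has $P_i=e^{F-\mu}$ and pays $\mu e^{-\mu}(e^F-1)$, and a blue in $S'$ has $P_i=e^{-F}$. So every cross-group equilibrium has welfare within $o(1)$ of
$$2-e^{F-\mu}-\mu e^{-\mu}(e^F-1)-e^{-F}<0.375.$$
Finally, $0.375/0.486<0.78$. ∎

**Proof of Proposition 4.3.** Let $g_3=1-\varepsilon$ and $\gamma=\varepsilon^3$. Let $b_2=\beta=\min\{\varepsilon^3,1-b_0\}$ and $b_1=1-b_0-\beta$. The blues are priced out. Writing $f=f_G$, we have $f(1)=1-\varepsilon$ and $f(d)=2(1-\varepsilon)/d$ for $d\ge2$.

Let $E_0$ be a cycle on $G$, with the blues isolated. Each link is worth $\varepsilon^2(1-\varepsilon)\ge\gamma$ to its endpoints. Each green has $P_i=\varepsilon^3=\gamma$ and so is content. The blues are content as well. By Lemma 3.1(a), $E_0\in\mathcal E_{\rm none}$, and
$$W(E_0)=2-b_0-3\varepsilon^3.$$

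Now take $E\in\mathcal E_{\rm cross}$ and put $d=d^-\ge k$. For small $\varepsilon$ we have $(1-\beta)^k\ge1/2$, so (2) gives
$$\varepsilon^2\ge\tfrac12f(d+1)(1-f(d))^{d-1}.$$
If $d\le2$, the right side is at least $\varepsilon/4$, which is impossible for small $\varepsilon$. So $d\ge3$. Then $f(d+1)\ge1/d$ and $(1-f(d))^{d-1}\ge(1-2/d)^d\ge1/27$. Hence $d\ge1/(54\varepsilon^2)$.

Every green in $S$ therefore pays at least $\varepsilon/54-k\varepsilon^3$ and has value at most $108\varepsilon^2$. It follows that
$$W(E)\le2-b_0-\varepsilon/54+k\varepsilon^3+108k\varepsilon^2+O(1/n).$$
This is less than $W(E_0)-\varepsilon/100$ when $\varepsilon$ is small in terms of $k$ and $n$ is large. ∎

**Proof of Proposition 4.4.** Let $m$ be a large integer and $q=\sqrt{2/m}$. Set
$$g_{m+1}=b_{m+1}=q,\qquad g_1=1-g_0-q,\qquad b_1=1-b_0-q.$$
Then $g$ dominates $b$, and both groups have value function $f(t)=q\min\{1,m/t\}$. Let
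$$h(t)=f(t)(1-f(t))^{t-1},\qquad\gamma=g_0h(m).$$
In this proof, asymptotic notation refers to $m\to\infty$, and its constants depend only on $k$ and $r$. We take $n$ sufficiently large in terms of $m$.

For $t\le m$,
$$h(t)/h(m)=(1-q)^{t-m}\ge e^{q(m-t)}.\tag{12}$$
For $t\ge m$, put $\xi=m/t\in(0,1]$. Since $mq^2=2$,
$$(t-1)\ln(1-q\xi)=-mq-\xi-\sum_{j\ge3}\frac{2q^{j-2}\xi^{j-1}}j-\ln(1-q\xi).$$
The last two terms have derivative $O(q)$ in $\xi$. Therefore
$$\ln\frac{h(t)}{h(m)}=-J(\xi)+O\big(q(1-\xi)\big),\qquad J(\xi)=\xi-1-\ln\xi.\tag{13}$$
The function $J$ is decreasing on $(0,1]$. It satisfies $J(\xi)\ge(1-\xi)^2/2$, and the ratio of the two sides tends to $1$ as $\xi\to1$.

*Step 1: degrees and welfare under any of the policies.* Fix an equilibrium, with $k$ recommendations per person or none, and take $i\in S'$ of degree $d$. If $d\le k$, then $P_if(d+1)\ge g_0q(1-q)^k>\gamma$, and $i$ would not be content. So $d>k$, and $i$ has an organic neighbor.

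Both $i$ and its organic neighbors are content. By (F2), these neighbors have values in $[f(d+1),f(d-1)]$. Such values are within $q/d$ of $f(d)$, and also within a factor $1+O(1/m)$ of it. The recommended neighbors, of which there are at most $k$, have values in $[0,q]$. Thus $P_i=p_i(1-f(d))^de^{O(q)}$. Condition (1) and contentment now give
$$\gamma=P_if(d)\,e^{O(q)}=p_ih(d)\,e^{O(q)}.\tag{14}$$

The resulting restriction on group and degree holds throughout $S$, by Lemma 3.1(b). With (12) and (13), it has two consequences.

- A green in $S$ has $m-O(1)\le d\le m(1+O(\sqrt q))$. So $f(d)$ and $f(d+1)$ are both $q(1-o(1))$.
- A blue in $S$ has $d>m$ and $J(m/d)=\ln r+O(q)$. Define $\xi_B\in(0,1)$ by $J(\xi_B)=\ln r$. Then $m/d=\xi_B+O(q)$, so $d=m/\xi_B+O(1/q)$.

Since $J(1/4)<\ln2\le\ln r$, we have $\xi_B<1/4$. Hence blues in $S$ have value at most $q/4$ for large $m$. Greens in $S$ are content, so they have no organic links to these blues. Lemma 3.2 therefore applies with $y=q/4$.

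By (14), $P_i=O(\gamma/q)$ for all $i\in S'$. Let $\bar d$ be the mean degree of the greens in $S'$. For large $n$, we obtain
$$W(E)=2-\gamma\Big(\bar d+\frac m{\xi_B}+O(1/q)\Big).\tag{15}$$

*Step 2: in-group recommendations or none.* Let $k'\in\{0,k\}$ be the number of recommendations. By Step 1, $f(d^+)>1/(d^+-k')$. So (3) and (F3) give $h(m)\le h(d^+)$. If $d^+>m$, then (13) with $\xi=m/d^+$ gives $(1-\xi)^2/2\le O(q(1-\xi))$, so $1-\xi=O(q)$. In all cases,
$$\bar d\le d^+\le m+O(1/q).\tag{16}$$

*Step 3: at least two cross-group recommendations.* Let $c\ge2$ and $d=d^-$. Using (2) and $f(d+1)\ge f(d)\,d/(d+1)$,
$$\frac{h(m)}{h(d)}\ge\frac d{d+1}(1-f(d))^{1-c}(1-q/4)^c=\exp\Big(\big(\tfrac{3c}4-1+o(1)\big)q\Big)\ge\exp\Big(\big(\tfrac12-o(1)\big)q\Big).$$
By (12), $d>m$. Put $\xi=m/d$, which tends to $1$ by Step 1. Then (13) gives $J(\xi)\ge(1/2-o(1))q$, and so $1-\xi\ge(1-o(1))\sqrt q$. Consequently,
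$$\bar d\ge d^-\ge m+m(1-\xi)\ge m+(2-o(1))q^{-3/2}.\tag{17}$$

Combining (15), (16) and (17) proves the proposition with $\eta=\gamma q^{-3/2}$, once $m$ is large enough. The equilibrium sets being compared are nonempty by Proposition 3.3. ∎
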